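\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Sharp averaging errors for mean field optimal switching\\ with vanishing switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
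\maketitle

\begin{abstract}
We determine the error made by averaging out a fast Markov chain, of time scale $\e$, in a mean field optimal switching problem on $[0,1]$ where switching becomes cheap. The costs are $\kappa(t)\psi_{ij}(x)$, with $\kappa$ continuous and nonincreasing and $\psi_{ij}$ Lipschitz, bounded and bounded away from zero. The coefficients are bounded, Lipschitz in the state and in the law under $\cW_1$, and possibly degenerate. The chain has independent slow and fast components with constant generators, and the terminal reward does not depend on the fast one. For $\kappa(t)=1-t$, the profile in the trading example of Chen, Li and Wu, we construct a fixed three-dimensional problem whose error has exact order $\e^{1/3}$, and we prove that no problem in the class is worse. In dimension at least two, we obtain matching bounds on the worst-case error for every $\kappa$. The order $\sqrt\e$ holds on all bounded classes of data if and only if $\kappa(t)/\sqrt{1-t}\to\infty$ at maturity. For a constant cost $\kappa\le1$, the worst-case order is $\min\{1,\sqrt{\e/\kappa}\}$.
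\end{abstract}

\noindent{\bf MSC2020.} 93E20, 49N80, 60J27, 60H10, 35Q84.

\medskip
\noindent{\bf Keywords.} Mean field optimal switching, two-time-scale Markov chain, vanishing switching costs, lower bounds, Fisher information.

\section{Introduction}

Averaging is the standard way to simplify a control problem driven by a rapidly varying Markov chain, see Yin \& Zhang \cite{YZ}. For optimal switching it was justified by Tao, Wu \& Zhang \cite{TWZ}. Chen, Li \& Wu \cite{CLW} treated the mean field problem, and Lv, Wu, Xiong \& Zhang \cite{LWXZ} a related stopping problem. These convergence results are qualitative. In the switching problems, the coefficients can be averaged mode by mode because following the chain would take about $1/\e$ switches, which is too expensive. Yet in the trading example of \cite[Section 4.2]{CLW} the cost is $(T-t)\psi(x)$, which vanishes at maturity. This paper asks how accurate the averaged problem can be for such costs.

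Much is known about rates when there is no control. Sun \& Xie \cite{SX} proved the strong order $1/2$ when the volatility does not depend on the chain, and the weak order $1$ for smooth nondegenerate equations. R\"ockner, Sun \& Xie \cite{RSX} obtained the weak order $a/2$ for nondegenerate slow-fast diffusions with $a$-H\"older coefficients. For Lipschitz data one would therefore expect an error of order $\sqrt\e$. We show that this fails for the cost used in \cite{CLW}, and we find the order that replaces it. The exponent $1/3$ below concerns a different limit from the exponent $1/3$ of Barles \& Jakobsen \cite{BJ}, who let the cost tend to zero without a fast chain.

We work on $[0,1]$, in the setting of Section \ref{sec-form}. The coefficients are bounded and Lipschitz, the slow and fast chains are independent with constant generators, and the terminal reward does not involve the fast chain. The costs are $\kappa(t)\psi_{ij}(x)$ with $\kappa$ nonincreasing. The error is governed by
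\begin{equation}\label{R}
R_A(\e,\kappa):=\Big(\e+\int_{\{t:\ \kappa(t)\le A\sqrt{1-t}\}}\min\Big\{1,\frac{\e}{\kappa(t)\sqrt{1-t}}\Big\}dt\Big)^{1/2},\qquad A\ge1 .
\end{equation}
Our contributions are as follows.

(i) For $\kappa(t)=(1-t)^\gamma$ with $\gamma>1/2$, one fixed problem in $\R^3$ with time-homogeneous dynamics has an error of exact order $\e^{1/(2\gamma+1)}$ (Theorem \ref{thm-example} and Corollary \ref{cor-example}). For the profile of \cite{CLW} this is $\e^{1/3}$.

(ii) For every $\kappa$, $\e$ and $A$, there is a planar problem with Lipschitz constant at most $50A$ whose error is at least $cR_A$ (Theorem \ref{thm-lower}). Its volatility depends on time and is chosen in terms of $\e$ and $\kappa$.

(iii) Conversely, the error is always at most $CR_A$, where $A$ and $C$ depend only on the bounds on the data, the dimension and the fast generator (Theorem \ref{thm-upper}). The volatility may be degenerate and may depend on the chain, the mode and the law. Corollary \ref{cor-rates} lists the resulting sharp rates, with a threshold at $\kappa(t)=\sqrt{1-t}$.

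The examples do not depend on the law, so the lower bounds also apply to classical optimal switching. By (iii), mean field interaction does not worsen the order.

The upper bound combines a count of the switches of a good strategy with a procedure that moves a strategy from one problem to the other. The procedure draws on several known ideas: mollification in the spirit of Krylov \cite{Kr}, the Markovian projection of Gy\"ongy \cite{Gy}, the superposition principle \cite{Fi,RXZ}, and information-theoretic estimates for coarse graining as in Legoll \& Leli\`evre \cite{LL}. Lemma \ref{lem-fisher} adapts McKean's computation \cite{Mc} of the decay of Fisher information to degenerate Lipschitz coefficients. No result of \cite{CLW} is used.

Section \ref{sec-problem} sets up the two problems. Section \ref{sec-lower} contains the lower bounds, and Section \ref{sec-upper} the upper bound and the sharp rates. Section \ref{sec-conc} records what remains open. The Fisher information estimate is proved in the Appendix.

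\textbf{Notations.} $\cW_1$ is the $1$-Wasserstein distance and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. Matrices carry the product $A:B=\tr(AB^\top)$ and the associated norm. Unless stated otherwise, constants $C,C_0,C_1,\dots$ depend only on $d$, $\Lambda$ and $Q$, which are introduced below. They never depend on $\e$.

\section{The two-time-scale switching problem}\label{sec-problem}

\subsection{Formulation}\label{sec-form}

Let $\cN$, $\cK$, $\cM$ be finite sets of modes, slow regimes and fast regimes. Let $\hat Q$ be a generator on $\cK$, and let $Q$ be an irreducible generator on $\cM$ with invariant law $\nu$. For $0<\e\le1/2$, the chain $(\beta,\alpha)$ on $\cK\times\cM$ has generator $\hat Q\otimes\mathrm{Id}+\e^{-1}\mathrm{Id}\otimes Q$. This is the structure of the four-state example in \cite{CLW}. We give $\mathbf S:=\R^d\times\cN$ the distance $|x-x'|+\one_{i\ne i'}$, and use $\cW_1$ for laws $m$ on $\mathbf S$.

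A \emph{profile} is a continuous nonincreasing function $\kappa:[0,1]\to[0,1]$ that is positive on $[0,1)$.

\begin{assum}\label{assum}
For a constant $\Lambda\ge1$ and a profile $\kappa$:

\noindent{\rm(i)} $b,\sigma,f$ are Borel functions of $(t,k,q,y,m)$, where $k\in\cK$, $q\in\cM$ and $y=(x,i)\in\mathbf S$. They take values in $\R^d$, $\R^{d\times d}$, $\R$, are bounded by $\Lambda$, and are $\Lambda$-Lipschitz in $(x,m)$.

\noindent{\rm(ii)} $h(k,y,m)$ is $\Lambda$-Lipschitz in $(y,m)$.

\noindent{\rm(iii)} For $i\ne j$, $g_{ij}(t,x)=\kappa(t)\psi_{ij}(x)$, where $\psi_{ij}:\R^d\to[1,\Lambda]$ is $\Lambda$-Lipschitz.
\end{assum}

Fix a law $\Pi$ on $\mathbf S\times\cK\times\cM$ with finite first moment. We use the weak formulation. A \emph{control} is a filtered probability space satisfying the usual conditions and carrying the following objects: a Brownian motion $W$ and a Markov chain $(\beta,\alpha)$ as above, both relative to the filtration; initial data $(X_0,I_{0-},\beta_0,\alpha_0)$ of law $\Pi$, known at time $0$; and an adapted c\`adl\`ag process $I$ with values in $\cN$. Switches at times $0$ and $1$ are allowed. With $Y=(X,I)$ and $m_t$ the law of $Y_t$, the state is the unique solution of
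\[
dX_t=b(t,\beta_t,\alpha_t,Y_t,m_t)dt+\sigma(t,\beta_t,\alpha_t,Y_t,m_t)dW_t .
\]
The value $V^\e$ is the supremum over all controls of the gain
\[
J(I):=\E\Big[h(\beta_1,Y_1,m_1)+\int_0^1f(t,\beta_t,\alpha_t,Y_t,m_t)dt-\sum_{t:\,I_t\ne I_{t-}}g_{I_{t-}I_t}(t,X_t)\Big].
\]
We write $N$ for the number of switches, and set
\[
\Gamma(B):=\sum_{t\in B:\ I_t\ne I_{t-}}\kappa(t),\qquad \Gamma:=\Gamma[0,1].
\]

\subsection{Limit system and the error scale}

In the limit problem $\alpha$ is removed. The functions $b$ and $f$ are replaced by their $\nu$-averages in $q$, and the noise by $\sum_q\sqrt{\nu_q}\,\sigma(t,\beta_t,q,Y_t,m_t)dW^q_t$, where $W=(W^q)_q$ is a Brownian motion. The diffusion matrix is thus the $\nu$-average of $\sigma\sigma^\top$, as in \cite{CLW}. The functions $h$ and $g$ are unchanged. We denote the value by $\bar V$. For fixed $d$ and $Q$, the worst-case error is
\[
\cE_\Lambda(\e,\kappa):=\sup|V^\e-\bar V|,
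\]
the supremum being over all $\cN,\cK,\hat Q,\Pi$ and all data satisfying Assumption \ref{assum}.

Both of our bounds use a dyadic form of \eqref{R}. For $j\ge0$ put
\[
D_j:=\{t:\ 2^{-j-1}<1-t\le2^{-j}\},\qquad \kappa_j:=\kappa(1-2^{-j-1}),\qquad n_j:=\min\{2^{-j}/\e,\ 2^{-j/2}/\kappa_j\}.
\]
Call $j$ \emph{$A$-cheap} if $\kappa(t)\le A\sqrt{1-t}$ for some $t\in D_j$. In that case $\kappa_j\le A2^{-j/2}$. Let $T_A$ be the sum of $n_j$ over the $A$-cheap $j$.

\begin{lem}\label{lem-dyadic}
$R_A^2\le\e(1+T_A)\le4R_{2A}^2$.
\end{lem}

\begin{proof}
We have $\kappa\ge\kappa_j$ on $D_j$ and $\kappa\le\kappa_j$ on $D_{j+1}$. Hence the integrand in \eqref{R} has integral at most $\e n_j$ over $D_j$, and at least $\e n_j/4$ over $D_{j+1}$. If $j$ is $A$-cheap, then $\kappa(t)\le A2^{-j/2}\le2A\sqrt{1-t}$ on $D_{j+1}$. Summing over the $A$-cheap $j$ gives both inequalities.
\end{proof}

\section{Lower bounds}\label{sec-lower}

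In this section there is no slow chain, $b=f=0$, $\psi_{ij}=1$ and $X_0=0$. The costs then satisfy the strict triangle inequality at every $t<1$.

\subsection{An example with costs vanishing at maturity}

Let $\cM=\{+,-\}$, with both off-diagonal entries of $Q$ equal to $1$. Take $d=3$, $\cN=\{0,+,-\}$, $I_{0-}=0$, and
\begin{equation}\label{example}
\sigma(q,i):=\begin{cases}0,&i=0,\\ \diag(1,0,0),&i=q,\\ \diag(0,1,1),&i=-q,\end{cases}
\qquad h(x):=\tfrac12|x|-\sqrt{x_2^2+x_3^2}.
\end{equation}

\begin{thm}\label{thm-example}
For the data \eqref{example} and any profile, $\bar V=0$ and
\[
V^\e\ge\sqrt{\tau/(2\pi)}-(1+\tau/\e)\,\kappa(1-\tau)\qquad\text{for all }\tau\in(0,1].
\]
If $\kappa(t)=(1-t)^\gamma$ with $\gamma>1/2$, then $V^\e-\bar V\ge\frac18(\e/8)^{1/(2\gamma+1)}$ for all small $\e$. For $\gamma=1$,
\[
V^\e-\bar V\ge\tfrac1{16}\,\e^{1/3}\qquad\text{whenever }\e\le1/64 .
\]
\end{thm}

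\begin{proof}
In the limit problem the diffusion matrix is $0$ or $\frac12\mathrm{Id}$. In the sense of distributions,
\[
\Delta h=|x|^{-1}-(x_2^2+x_3^2)^{-1/2}\le0 .
\]
The mollifications of $h$ are therefore superharmonic and Lipschitz, and they converge uniformly to $h$. By It\^o's formula, $\E h(X_1)\le h(0)=0$ for every control. Staying in mode $0$ yields $0$, so $\bar V=0$.

In the $\e$-problem, stay in mode $0$ before time $1-\tau$ and take $I=\alpha$ from then on. Then $X_1=(W^1_1-W^1_{1-\tau},0,0)$, so $\E h(X_1)=\sqrt{\tau/(2\pi)}$. Moreover $\E N=1+\tau/\e$, and each switch costs at most $\kappa(1-\tau)$.

For $\kappa(t)=(1-t)^\gamma$, choose $\tau^{\gamma+1/2}=\e/8$. The expected cost is at most $\tau^\gamma+\sqrt\tau/8$, which is at most $\sqrt\tau/4$ once $\tau^{\gamma-1/2}\le1/8$. Since $(2\pi)^{-1/2}>3/8$, the gain is then at least $\sqrt\tau/8$.
\end{proof}

\subsection{General profiles}

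Following the chain does not pay when $\kappa$ is larger. The next construction instead forces about $R_A^2/\e$ switches in both problems. In the $\e$-problem each forced switch can be matched to the current fast regime at no extra cost. The forcing rests on the following inequality.

\begin{lem}\label{lem-mart}
Let $Z$ be a continuous martingale with $Z_0=0$ and $d\langle Z\rangle_t=\one_B(t)dt$, where $B$ is a progressively measurable set. Then $\E|Z_1|\ge\frac14\E\int_B(1-t)^{-1/2}dt$.
\end{lem}

\begin{proof}
Put $z=|x|/\sqrt{1-t}$ and $U(t,x):=\sqrt{1-t}\,(z-1+e^{-z})$. This function is $C^{1,2}$ on $[0,1)\times\R$, with $U(0,0)=0$, $U\le|x|$ and $|U_x|\le1$. Moreover
\[
U_t=\frac{1-(1+z)e^{-z}}{2\sqrt{1-t}}\ge0,\qquad U_t+\tfrac12U_{xx}=\frac{1-ze^{-z}}{2\sqrt{1-t}}\ge\frac1{4\sqrt{1-t}} .
\]
Apply It\^o's formula to $U(t,Z_t)$ and let $t\uparrow1$.
\end{proof}

\begin{thm}[Lower bound]\label{thm-lower}
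Let $d\ge2$ and $|\cM|\ge2$. There is $c>0$, depending only on $Q$, such that for all $A\ge1$, all profiles $\kappa$ and all $\e\le1/2$,
\[
\cE_{50A}(\e,\kappa)\ge c\,R_A(\e,\kappa).
\]
The bound is realized by data, depending on $(A,\e,\kappa)$, with four modes and with a volatility that is continuous in $t$ and independent of $(x,m)$.
\end{thm}

\begin{proof}
It suffices to treat $d=2$. Let $P(t):=12A\int_0^t(1-s)^{-1/2}ds$.

\emph{Step 1: the forced dates.} For each $A$-cheap $j$ with $2^{-j}\ge12\e$, put
\[
\ell_j:=\max\{\e,\ \kappa_j2^{-j/2}/(12A)\}\le2^{-j}/12 .
\]
Inside $D_{j+1}$ choose $\lfloor2^{-j}/(12\ell_j)\rfloor\ge n_j/24$ disjoint open intervals of length $3\ell_j$. List the intervals obtained for all $j$, from left to right, as $O_1,\dots,O_M$. Possibly $M=0$. The indices with $2^{-j}<12\e$ contribute at most $24$ to $T_A$, so Lemma \ref{lem-dyadic} gives
\begin{equation}\label{Mbig}
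R_A^2\le25\e(M+1).
\end{equation}

If $O_k\subset D_{j+1}$, then $P$ increases by at least $\kappa_j\ge\sup_{O_k}\kappa$ over each third of $O_k$. Let $s_k$ minimize $\kappa+P$ over the closed middle third. On the last third, $P$ alone is at least the value of $\kappa+P$ at the left end of the middle third. Hence
\begin{equation}\label{nodelay}
\kappa(s)+P(s)-P(s_k)\ge\kappa(s_k)\qquad\text{for }s\in O_k,\ s\ge s_k .
\end{equation}
Set $s_0:=0$, and let $p(t)\in\{0,1\}$ be the parity of $\max\{k:s_k\le t\}$.

\emph{Step 2: the data.} Let $\nu_*:=\min_q\nu_q$ and $\nu^*:=\max_q\nu_q<1$. Choose $c_Q\in(0,1]$ such that $(e^{uQ})_{qq}\ge\sqrt{\nu^*}$ for all $q$ and all $u\le c_Q$. The windows $[s_k,s_k+c_Q\e)$, $0\le k\le M$, are disjoint. Call their union $O$. Take $\cN=\{0,1\}\times\cM$, write $i=(i_1,i_2)$, and define
\[
\sigma(t,q,i):=\diag\Big(\one_{i_1\ne p(t)},\ \one_O(t)\sqrt{1-\nu_*\one_{i_2=q}/\nu_q}\Big),\qquad h(x):=-48A|x_1|-|x_2| .
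\]
Let $\alpha_0$ be deterministic and $I_{0-}=(0,\alpha_0)$. Put $v:=c_Q\e(M+1)$.

\emph{Step 3: the limit problem.} Under any control, $X^2$ has deterministic quadratic variation, with $\langle X^2\rangle_1=(1-\nu_*)v$. Thus $\E|X_1^2|=\sqrt{2(1-\nu_*)v/\pi}$. Let $I^1$ be the first component of the mode, and let $B:=\{t:I^1_t\ne p(t)\}$. By Lemma \ref{lem-mart}, $48A\,\E|X^1_1|\ge\E\int_BdP$. We claim that, on every path,
\[
\Gamma(O_k)+\int_{B\cap O_k}dP\ge\kappa(s_k),\qquad1\le k\le M .
\]
If $I^1$ is constant on $O_k$, then $B$ contains the first or the last third of $O_k$, and the claim holds. Otherwise let $s$ be the first time in $O_k$ at which $I^1$ changes. If $s\le s_k$, then $\kappa(s)\ge\kappa(s_k)$. If $s>s_k$, then either $B$ contains the first third, or $B$ contains $(s_k,s)$ and \eqref{nodelay} applies. This proves the claim. Therefore
\[
\bar V\le-\sum_{k=1}^M\kappa(s_k)-\sqrt{2(1-\nu_*)v/\pi}.
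\]

\emph{Step 4: the $\e$-problem.} Take $W$ independent of $\alpha$. At each $s_k$, $k\ge1$, switch to $(p(s_k),\alpha_{s_k})$. Then $X^1\equiv0$. During the $k$-th window, given $\alpha_{s_k}=q$, the chain is at $q$ with probability at least $\sqrt{\nu^*}$. Hence $\E\langle X^2\rangle_1\le(1-\nu_*/\sqrt{\nu^*})v$. Conditionally on $\alpha$, the variable $X_1^2$ is a centered Gaussian. Jensen's inequality and Step 3 now give
\[
V^\e-\bar V\ge\sqrt{2v/\pi}\,\Big(\sqrt{1-\nu_*}-\sqrt{1-\nu_*/\sqrt{\nu^*}}\Big).
\]
By \eqref{Mbig}, this is at least $2cR_A$ with $c=c(Q)>0$.

Finally, approximate $t\mapsto\one_{i_1\ne p(t)}$ and $\one_O$ in $L^2(dt)$ by continuous functions with values in $[0,1]$. By It\^o's isometry the gains in both problems converge, uniformly over controls. A close enough approximation keeps a gap of $cR_A$.
\end{proof}

\section{The matching upper bound}\label{sec-upper}

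Assumption \ref{assum} is in force throughout. Sections \ref{sec-stab} and \ref{sec-count} apply to either problem, with the averaged coefficients in the case of the limit problem.

\subsection{Stability}\label{sec-stab}

\begin{lem}\label{lem-stab}
Consider a control $I$ with state $X$. On the same filtered space let $d\tilde X=\tilde b\,dt+\tilde\sigma\,dW+\tilde\sigma'dW'$, with bounded coefficients and a further Brownian motion $W'$. Let $\tilde m_t$ be the law of $\tilde Y_t=(\tilde X_t,I_t)$, and define the defect
\[
e_t:=|\tilde b_t-b(t,\beta_t,\alpha_t,\tilde Y_t,\tilde m_t)|+|\tilde\sigma_t-\sigma(t,\beta_t,\alpha_t,\tilde Y_t,\tilde m_t)|+|\tilde\sigma'_t| .
\]
Then, for $p=1,2$,
\[
\big\|\sup_t|X_t-\tilde X_t|\big\|_p\le C\|X_0-\tilde X_0\|_p+C\Big\|\Big(\int_0^1e_t^2dt\Big)^{1/2}\Big\|_p .
\]
\end{lem}

\begin{proof}
Let $d_t:=\|\sup_{s\le t}|X_s-\tilde X_s|\|_p$, so that $\cW_1(m_t,\tilde m_t)\le d_t$. The Burkholder--Davis--Gundy inequality gives $d_{t+u}\le d_t+C\sqrt u\,d_{t+u}+C\|(\int_0^1e_s^2ds)^{1/2}\|_p$. Choose $u$ with $C\sqrt u\le1/2$ and iterate.
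\end{proof}

Let $I,I'$ be two switching processes on one space, with the same initial data, states $X,X'$ and laws $m,m'$. Put $\vartheta:=\E[(\int_0^1\one_{I_t\ne I'_t}dt)^{1/2}]$. By Minkowski's inequality, $t\mapsto\PP(I_t\ne I_t')$ has $L^2(dt)$ norm at most $\vartheta$. Apply Lemma \ref{lem-stab} with $p=1$ and $\tilde X=X'$, for which $e_t\le C\one_{I_t\ne I'_t}+C\PP(I_t\ne I'_t)$. This yields
\begin{equation}\label{twocontrols}
\E\sup_t|X_t-X'_t|+\Big(\int_0^1\cW_1(m_t,m'_t)^2dt\Big)^{1/2}\le C\vartheta .
\end{equation}
If also $I_1=I'_1$, the rewards coming from $f$ and $h$ differ by at most $C\vartheta$.

For a stopping time $\theta$ with values in $[0,1]\cup\{\infty\}$, let $I^\theta$ equal $I_{\theta-}$ on $[\theta,1)$ and $I$ elsewhere. Thus all switches from $\theta$ on are replaced by at most one switch at maturity. This increases neither $N$ nor $\Gamma$.

\begin{lem}\label{lem-cancel}
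Suppose $\E\Gamma<\infty$.

\noindent{\rm(i)} There is $C_1\ge1$ such that
\[
J(I^\theta)\ge J(I)+\E\Gamma[\theta,1]-\Lambda\kappa(1)\PP(\theta\le1)-C_1\big(1+\|\Gamma[0,\theta)\|_2\big)\,\E\big[\sqrt{1-\theta};\ \theta\le1\big].
\]
{\rm(ii)} The controls $I^{(n)}_t:=I_{\lfloor nt\rfloor/n}$ have no larger $N$ or $\Gamma$ than $I$, and $J(I^{(n)})\to J(I)$.
\end{lem}

\begin{proof}
(i) Use \eqref{twocontrols} with $I'=I^\theta$, for which $\vartheta\le\E[\sqrt{1-\theta};\theta\le1]$. Up to time $\theta$ the two state equations differ only through $m$ and $m'$. Gronwall's lemma and \eqref{twocontrols} give $\|\sup_{t\le\theta\wedge1}|X_t-X'_t|\|_2\le C\vartheta$. So the expected cost of the switches before $\theta$ changes by at most $C\vartheta\|\Gamma[0,\theta)\|_2$. From $\theta$ on, the old cost is at least $\Gamma[\theta,1]$ and the new one is at most $\Lambda\kappa(1)$.

(ii) Switches are only postponed or merged, and $\kappa$ is nonincreasing. On each path, for large $n$, every switch is kept and is delayed by at most $1/n$. Hence $\vartheta\to0$. The rewards converge by \eqref{twocontrols}. The costs converge in probability and are dominated by $\Lambda\Gamma$.
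\end{proof}

\subsection{Counting the switches}\label{sec-count}

\begin{prop}\label{prop-count}
There are $A\ge1$ and $C$, depending only on $d,\Lambda,Q$, with the following property. Each of the two problems has a $CR_A$-optimal control that switches only at finitely many deterministic dates and satisfies
\[
\|\Gamma\|_2\le C,\qquad\e(1+\E N)\le CR_A^2 .
\]
\end{prop}

\begin{proof}
Start from an $\e$-optimal control $I$, and note that $\e\le\sqrt\e\le R_A$. Lemma \ref{lem-cancel}(i) with $\theta=0$ gives $\E\Gamma\le C$.

\emph{Step 1: a second moment.} Put $\phi(r):=\E(\Gamma-r)^+$ and $\Phi(r):=\int_0^r\phi$, so that $\E(\Gamma\wedge r)^2\le2\Phi(r)$. Let $\theta_r$ be the first $t$ with $\Gamma[0,t]>r$. Then $\Gamma[0,\theta_r)\le\Gamma\wedge r$, and
\[
J(I^{\theta_r})-J(I)\ge\phi(r)-C_2\big(1+\sqrt{\Phi(r)}\big)\PP(\Gamma>r).
\]
Let $r_*\le\infty$ be the infimum of the $r\ge0$ for which the right side is nonnegative. For $r<r_*$ we have $\Phi'(r)/(1+\sqrt{\Phi(r)})\le C_2\PP(\Gamma>r)$. Integrating,
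\[
\int_0^{\Phi(r_*)}\frac{du}{1+\sqrt u}\le C_2\E\Gamma\le C,
\]
so $\Phi(r_*)\le C$. If $r_*=\infty$, keep $I$. Otherwise the infimum is attained, by right continuity, and we replace $I$ by $I^{\theta_{r_*}}$. The new $\Gamma$ is at most $\Gamma\wedge r_*+1$. In both cases we have an $\e$-optimal control with $\|\Gamma\|_2\le C_3$.

\emph{Step 2: removing expensive switches.} Let $A_0:=2C_1(1+C_3)$ and $A:=2A_0$. Let $\theta$ be the first switching time $t$ such that
\begin{equation}\label{expensive}
\kappa(t)\ge\max\{A_0\sqrt{1-t},\ 2\Lambda\kappa(1)\}.
\end{equation}
On $\{\theta\le1\}$ we have $\Gamma[\theta,1]\ge\Lambda\kappa(1)+\frac12A_0\sqrt{1-\theta}$, so $J(I^\theta)\ge J(I)$. We may thus assume that $I$ does not switch at any $t<1$ satisfying \eqref{expensive}. Since $I$ is still $\e$-optimal, Lemma \ref{lem-cancel}(i) with deterministic $\theta$ gives
\begin{equation}\label{tail}
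\E\Gamma[t,1]\le\e+\Lambda\kappa(1)+A_0\sqrt{1-t},\qquad0\le t\le1 .
\end{equation}

\emph{Step 3: away from maturity.} Let $t_*:=\min\{t:\kappa(t)\sqrt{1-t}\le\e\}$. For $t<t_*$ we have $\e<\kappa(t)\sqrt{1-t}\le\sqrt{1-t}$. The times $t<t_*$ that violate \eqref{expensive} are of two kinds.

The first kind satisfy $A_0\sqrt{1-t}\le\kappa(t)<2\Lambda\kappa(1)$. If there are any, let $t'$ be their infimum. Then \eqref{tail} gives $\E\Gamma[t',1]\le5\Lambda\kappa(1)$. So these times carry at most $5\Lambda$ switches in expectation.

The second kind satisfy $\kappa(t)<A_0\sqrt{1-t}$. They lie in nonempty sets $D_j\cap[0,t_*)$ with $j$ being $A_0$-cheap. For such $j$ we have $\e\le2^{-j/2}$ and $\kappa(1)\le A_02^{-j/2}$, so $\E\Gamma(D_j)\le C2^{-j/2}$ by \eqref{tail}. On $D_j\cap[0,t_*)$ we also have $\kappa\ge\max\{\kappa_j,\e2^{j/2}\}$. This set therefore carries at most $Cn_j$ switches in expectation.

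By Lemma \ref{lem-dyadic}, the expected number of switches before $t_*$ is at most $C(1+T_{A_0})\le CR_A^2/\e$.

\emph{Step 4: near maturity.} If $t_*\le t\le1-\e$, then $\kappa(t)\le\e/\sqrt{1-t}\le\sqrt{1-t}$, and the integrand in \eqref{R} equals $1$. Hence $1-t_*\le R_A^2$. If $\kappa(1)>R_A$, then \eqref{tail} bounds the expected number of switches in $[t_*,1]$ by $1+\Lambda+A_0$. If $\kappa(1)\le R_A$, replace $I$ by $I^{t_*}$. This loses at most $(\Lambda+A_0)R_A$ and leaves at most one switch in $[t_*,1]$. We conclude with Lemma \ref{lem-cancel}(ii).
\end{proof}

\subsection{Transfer of strategies}

Let $\eta$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|x|^2})$. For $0<\delta\le1$ put $\eta_\delta:=\delta^{-d}\eta(\cdot/\delta)$. For each $n$, $|D^n\eta_\delta|$ is bounded by a constant times $\delta^{-n}\eta_\delta$. Given a nonzero finite measure $\mu$ on $\R^d$, write
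\[
\rho:=\mu*\eta_\delta,\qquad\hat u:=\big((u\mu)*\eta_\delta\big)/\rho .
\]
If $X$ has law proportional to $\mu$ and $\xi$ is independent with density $\eta$, then $\hat u(y)=\E[u(X)\mid X+\delta\xi=y]$.

For the moment let $b,\sigma$ be functions of $x$ only, bounded by $\Lambda$ and $\Lambda$-Lipschitz. Set $a:=\sigma\sigma^\top$ and
\begin{equation}\label{G}
G:=\tfrac12\sum_{k,l}\partial_k\partial_l(\rho\hat a_{kl})-\dv(\rho\hat b),\qquad\varsigma:=(\hat a-\hat\sigma\hat\sigma^\top)^{1/2}.
\end{equation}
The bounds on $\eta_\delta$ and Jensen's inequality give, for every bounded $\Lambda$-Lipschitz $u$,
\begin{equation}\label{basic}
|G|\le C_4\delta^{-2}\rho,\qquad\int\rho\,\big(|\hat u-u|^2+|\varsigma|^2\big)\le C\delta^2\mu(\R^d).
\end{equation}

The Fisher information is $\cI(\rho):=\int|D\rho|^2/\rho$, with $\cI(0):=0$. Its first variation is $\varphi_\rho:=-2\Delta\log\rho-|D\log\rho|^2$, and $|\varphi_\rho|\le C\delta^{-2}$. For two densities of the above form, integration by parts shows that
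\begin{equation}\label{convex}
\int\rho\varphi_{\rho'}\le\int\rho\varphi_\rho=\cI(\rho),\qquad\text{hence}\qquad|\cI(\rho)-\cI(\rho')|\le C\delta^{-2}\int|\rho-\rho'| .
\end{equation}
The pointwise bound in \eqref{basic} controls $\int G^2/\rho$ only by $\delta^{-4}$. The next lemma, proved in Appendix \ref{app}, gains two powers of $\delta$ up to a term that will telescope in time.

\begin{lem}\label{lem-fisher}
There are $C_0,C>0$ such that $\displaystyle\int\frac{G^2}\rho\le-C_0\int G\varphi_\rho+C\delta^{-2}\mu(\R^d)$.
\end{lem}

We also use the superposition principle in the following form. Let $\mathcal Q$ be a generator on a finite set $E$, and let $\mathsf a\ge0$ and $\mathsf b$ be bounded Borel coefficients on $[s,s']\times\R^d\times E$. Suppose that a weakly continuous curve of probability measures on $\R^d\times E$ solves the forward equation of $\frac12\mathsf a:D^2+\mathsf b\cdot D+\mathcal Q$ in the sense of distributions. Then it is the curve of marginals of a solution to the corresponding martingale problem. This is a special case of the main theorem of \cite{RXZ}, obtained by embedding $E$ in $\R$.

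\begin{prop}\label{prop-transfer}
There is $\e_0=\e_0(d,\Lambda,Q)>0$ such that the following holds for $\e\le\e_0$. Take a control for one of the two problems that switches only at deterministic dates $0=t_0<\dots<t_n=1$ and has gain $J$. Then the other problem has a control whose gain $J'$ satisfies
\[
|J-J'|\le C(1+\|\Gamma\|_2)\sqrt{\e(1+\E N)} .
\]
If the $\psi_{ij}$ are constant, the factor $1+\|\Gamma\|_2$ can be omitted.
\end{prop}

We outline the idea first. After smoothing at scale $\sqrt\e$, the law of the state solves the forward equation of the other problem with perturbed coefficients. The perturbation is small when the fast regime is nearly independent of the smoothed state and of the past modes. A switch can create a bounded amount of dependence, and the chain removes it in a time of order $\e$.

\begin{proof}
By irreducibility there is $\lambda>0$ such that, for all $w\in\R^{\cM}$,
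\begin{equation}\label{gap}
\sum_{p,q}\nu_pw_pQ_{pq}w_q=-\tfrac12\sum_{p\ne q}\nu_pQ_{pq}(w_p-w_q)^2\le-\lambda\,\mathrm{Var}_\nu(w).
\end{equation}
Put $c_0:=\frac12\min_q\sqrt{\nu_q}$, $L:=2C_4/(\lambda c_0)$, $\e_0:=1/L$ and $\delta:=\sqrt{L\e}$.

\emph{Step 1: smoothed laws.} Introduce the label
\[
Z_t:=(\beta_t;\ I_{0-},I_{t_0\wedge t},\dots,I_{t_n\wedge t}),\qquad Z_{0-}:=(\beta_0;\ I_{0-},\dots,I_{0-}).
\]
It takes finitely many values and changes only when $\beta$ jumps or $I$ switches. Freeze the flow $m$ of the given control, and write $b_{zq}(t,x)$, $\sigma_{zq}(t,x)$, $f_{zq}(t,x)$ for the coefficients at label $z$ and fast regime $q$. Let $\xi$ be independent with density $\eta$, and put
\[
\mu_z(t):=\PP(X_t\in\cdot\,,Z_t=z),\qquad\rho_z:=\mu_z*\eta_\delta,
\]
\[
p_j(y;z,z'):=\PP(Z_{t_j}=z'\mid X_{t_j}+\delta\xi=y,\ Z_{t_j-}=z).
\]
We now construct functions $\rho_{zq}\ge0$ with $\sum_q\rho_{zq}=\rho_z$ that solve, between the dates,
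\begin{equation}\label{FP}
\partial_t\rho_{zq}=S_{zq}+(\rho\hat Q)_{zq}+\e^{-1}(\rho Q)_{zq}.
\end{equation}
Here $\hat Q$ acts on the slow regime contained in $z$, and $Q$ acts on $q$.

\emph{Case (a): the given control is for the $\e$-problem.} Let $\mu_{zq}(t):=\PP(X_t\in\cdot\,,Z_t=z,\alpha_t=q)$ and $\rho_{zq}:=\mu_{zq}*\eta_\delta$. Form $G_{zq}$, $\varsigma_{zq}$ and the hatted coefficients from $\mu_{zq}$ and $b_{zq},\sigma_{zq},f_{zq}$. It\^o's formula gives \eqref{FP} with $S_{zq}:=G_{zq}$.

\emph{Case (b): the given control is for the limit problem.} Form the same objects from $\mu_z$ and $b_{zq},\sigma_{zq},f_{zq}$. Then $\partial_t\rho_z=\sum_q\nu_qG_{zq}+(\rho\hat Q)_z$. For each $y$, define $\rho_{zq}(\cdot,y)$ by the linear system \eqref{FP} with $S_{zq}:=\nu_qG_{zq}$. Start from $\rho_{zq}(0-):=\nu_q\rho_z(0-)$, and at each date set $\rho_{z'q}(t_j):=\sum_z\rho_{zq}(t_j-)p_j(\cdot\,;z,z')$. Then $\sum_q\rho_{zq}=\rho_z$.

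To check positivity in case (b), let $\zeta_{zq}:=\rho_{zq}-\nu_q\rho_z$ and $u_z:=(\sum_q\zeta_{zq}^2/\nu_q)^{1/2}-c_0\rho_z$. By \eqref{gap} and \eqref{basic}, for almost every $t$,
\[
\partial_tu_z\le-\frac\lambda\e(u_z+c_0\rho_z)+2C_4\delta^{-2}\rho_z+(u\hat Q)_z=-\frac\lambda\e u_z+(u\hat Q)_z .
\]
Since $\hat Q$ has nonnegative off-diagonal entries, the property $u\le0$ is preserved between the dates. It is preserved at the dates by the triangle inequality. Hence $|\zeta_{zq}|\le\frac12\nu_q\rho_z$.

Set $w_{zq}:=\rho_{zq}/(\nu_q\rho_z)$. Then $0\le w_{zq}\le1/\nu_q$ in case (a), and $\frac12\le w_{zq}\le\frac32$ in case (b). In both cases
\begin{equation}\label{jumps}
\sum_j\sum_{z,q}\int|\rho_{zq}(t_j)-\rho_{zq}(t_j-)|\le2\,\E N .
\end{equation}
Between two dates the discrete variables form a finite Markov chain. So each density is either positive throughout the open interval or zero throughout, and we omit the latter from all sums. The bounds on the derivatives of $\eta_\delta$ justify the differentiations under the integral below.

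\emph{Step 2: the source is small.} Let $\mathcal F(t):=\sum_{z,q}\cI(\rho_{zq})$ in case (a), and $\mathcal F(t):=\sum_z\cI(\rho_z)$ in case (b). By the first inequality in \eqref{convex}, the transitions of the chains contribute a nonpositive amount to $\mathcal F'$. We have $S_{zq}^2/\rho_z\le G_{zq}^2/\rho_{zq}$ in case (a), and $S_{zq}^2/\rho_z\le\nu_qG_{zq}^2/\rho_z$ in case (b). Lemma \ref{lem-fisher} therefore gives, in both cases,
\[
\mathcal S(t):=\sum_{z,q}\int\frac{S_{zq}^2}{\rho_z}\le-C_0\mathcal F'(t)+C\delta^{-2}.
\]
Now $0\le\mathcal F\le C\delta^{-2}$. By \eqref{convex} and \eqref{jumps}, the jumps of $\mathcal F$ add up to at most $C\delta^{-2}\E N$. Thus
\begin{equation}\label{source}
\int_0^1\mathcal S(t)dt\le C\e^{-1}(1+\E N).
\end{equation}

\emph{Step 3: near independence.} For nonzero $r\in[0,\infty)^{\cM}$, let $\bar r:=\sum_qr_q$, $w_q:=r_q/(\nu_q\bar r)$ and
\[
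F(r):=\sum_q\frac{r_q^2}{\nu_q\bar r}-\bar r=\bar r\sum_q\nu_q(w_q-1)^2 .
\]
With $F(0):=0$, this function is convex and homogeneous of degree one. Its derivatives are $\partial_qF=2(w_q-1)-F/\bar r$. So $F$ is Lipschitz, $|DF|^2\le CF/\bar r$, and $DF(r)\cdot(rQ)\le-2\lambda F(r)$ by \eqref{gap}.

Let $\chi(t):=\sum_z\int F((\rho_{zq})_q)$. The slow transitions contribute a nonpositive amount to $\chi'$, because $DF(r')\cdot r\le F(r)=DF(r)\cdot r$. Hence
\[
\chi'\le-\frac{2\lambda}\e\chi+C\sqrt{\chi\mathcal S}\le-\frac\lambda\e\chi+C\e\mathcal S .
\]
We have $0\le\chi\le C$, and the jumps of $\chi$ add up to at most $C\E N$ by \eqref{jumps}. With \eqref{source}, this gives
\begin{equation}\label{chi}
\int_0^1\chi(t)dt\le C\e(1+\E N).
\end{equation}

\emph{Step 4: the new control.} In case (a), sum \eqref{FP} over $q$. The result is the forward equation for $(\rho_z)$ of a label $\tilde Z$ moved by $\hat Q$ and of
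\[
d\tilde X=\sum_q\nu_qw_{zq}\hat b_{zq}\,dt+\sum_q\sqrt{\nu_qw_{zq}}\,\big(\hat\sigma_{zq}dW^q+\varsigma_{zq}dW'^q\big).
\]
In case (b), use $\nu_q\rho_z=\rho_{zq}/w_{zq}$. Then \eqref{FP} is the forward equation of a pair $(\tilde Z,\tilde\alpha)$ moved by $\hat Q$ and $Q/\e$ and of
\[
d\tilde X=w_{zq}^{-1}\hat b_{zq}\,dt+w_{zq}^{-1/2}\big(\hat\sigma_{zq}dW+\varsigma_{zq}dW'\big).
\]
The coefficients are evaluated at $(t,\tilde X_t)$, with $z=\tilde Z_t$ and, in case (b), $q=\tilde\alpha_t$.

Start from a copy of $(X_0,Z_{0-},\xi)$ and put $\tilde X_0:=X_0+\delta\xi$. In case (b), take $\tilde\alpha_0$ independent with law $\nu$. At each $t_j$, update the label by the kernel $p_j$. Between the dates, use the solution given by the superposition principle, conditioned on its starting point. The Brownian motions exist on an extension of the space, by martingale representation.

By construction, $(\tilde X_t,\tilde Z_t)$ has the law of $(X_t+\delta\xi,Z_t)$ for every $t$. The label defines a slow chain and a switching process $\tilde I$. Since it records the past modes, $\tilde I$ has the same law as $I$.

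In case (b) the initial fast regime must still be corrected. Draw $\alpha_0$ from its conditional law under $\Pi$ given $(X_0,Z_{0-})$. Let $\alpha$ evolve independently until it meets $\tilde\alpha$, and let it follow $\tilde\alpha$ afterwards. The meeting time has mean at most $C\e$. In both cases we now have a control for the other problem. Let $X'$ be its state, started from $X_0$.

\emph{Step 5: the gain.} The law of $(\tilde X_t,\tilde I_t)$ is within $C\delta$ of $m_t$. By \eqref{basic} and the bounds on $w$, the defect of $\tilde X$ in Lemma \ref{lem-stab} satisfies
\[
\E e_t^2\le C\big(\chi(t)+\delta^2+\PP(\alpha_t\ne\tilde\alpha_t)\big),
\]
where the last term is absent in case (a). Put $\omega:=\sqrt{\e(1+\E N)}$. Then \eqref{chi} and Lemma \ref{lem-stab} give $\|\sup_t|X'_t-\tilde X_t|\|_2\le C\omega$. Replacing $X'$ by $\tilde X$ in $J'$, also in the law argument, therefore changes it by at most $C(1+\|\Gamma\|_2)\omega$.

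After this replacement, the terminal rewards of the two controls differ by at most $C\delta$, and the expected costs by at most $C\delta\,\E\Gamma$. Up to $C\delta$, the running rewards are the time integrals of
\[
\sum_{z,q}\int\rho_{zq}\hat f_{zq}\quad\text{and}\quad\sum_{z,q}\int\nu_q\rho_zf_{zq}
\]
in case (a), and of the same expressions with $f$ and $\hat f$ exchanged in case (b). These differ by at most $C(\sqrt\chi+\delta)$, whose integral is at most $C\omega$. This proves the estimate. If the $\psi_{ij}$ are constant, the two expected costs are equal, and $\|\Gamma\|_2$ does not enter.
\end{proof}

\begin{thm}[Upper bound]\label{thm-upper}
For every $d$, $Q$ and $\Lambda$ there are $A\ge1$ and $C$ such that, for all profiles $\kappa$ and all $\e\le1/2$,
\[
\cE_\Lambda(\e,\kappa)\le C\,R_A(\e,\kappa).
\]
\end{thm}

\begin{proof}
For $\e\le\e_0$, apply Proposition \ref{prop-transfer} to the controls of Proposition \ref{prop-count}, once for each problem. For $\e>\e_0$, note that $R_A\ge\sqrt{\e_0}$ and that both values are within $C$ of $\E h(\beta_1,Y_{0-},m_{0-})$. Here $m_{0-}$ is the law of $Y_{0-}=(X_0,I_{0-})$.
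\end{proof}

\subsection{Sharp rates}

We write $\asymp$ for two-sided bounds whose constants may depend on $d,\Lambda,Q$ and the exponent $\gamma$.

\begin{cor}\label{cor-rates}
Let $d\ge2$ and $|\cM|\ge2$.

\noindent{\rm(i)} For $\Lambda\ge100$ and $\kappa(t)=(1-t)^\gamma$,
\[
\cE_\Lambda(\e,\kappa)\asymp\begin{cases}\sqrt\e,&0\le\gamma<1/2,\\ \sqrt{\e\log(1/\e)},&\gamma=1/2,\\ \e^{1/(2\gamma+1)},&\gamma>1/2 .\end{cases}
\]
{\rm(ii)} For $\Lambda\ge100$ and constant $\kappa\in(0,1]$, $\cE_\Lambda(\e,\kappa)\asymp\min\{1,\sqrt{\e/\kappa}\}$, uniformly in $\e$ and $\kappa$.

\noindent{\rm(iii)} For every profile and every $\Lambda$, $\cE_\Lambda(\e,\kappa)\to0$ as $\e\to0$. It is $O(\sqrt\e)$ for every $\Lambda$ if and only if $\kappa(t)/\sqrt{1-t}\to\infty$ as $t\uparrow1$.
\end{cor}

\begin{proof}
For $\Lambda\ge100$, Theorems \ref{thm-lower} and \ref{thm-upper} give $cR_2\le\cE_\Lambda\le CR_A$.

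(i) We have $\e\le R_A^2\le\e+\int_0^1\min\{1,\e s^{-\gamma-1/2}\}ds$ for all $A\ge1$, with equality on the right when $\gamma\ge1/2$. Evaluating the integral gives the three cases.

(ii) We have $R_A^2\le\e+\min\{1,2\e/\kappa\}$. Integrating over $t\le3/4$ gives $R_2^2\ge\frac34\min\{1,\e/\kappa\}$.

(iii) Dominated convergence gives $R_A\to0$. If $\kappa(t)/\sqrt{1-t}\to\infty$, then for each $A$ the domain of integration in \eqref{R} stays away from $1$, so $R_A^2=O(\e)$. Otherwise there is an $A$ for which infinitely many $j$ are $A$-cheap. For each of them $\lim_{\e\to0}n_j\ge1/A$. So $T_A\to\infty$, and $R_{2A}^2/\e\to\infty$ by Lemma \ref{lem-dyadic}. Theorem \ref{thm-lower} then gives $\cE_{100A}/\sqrt\e\to\infty$.
\end{proof}

\begin{cor}\label{cor-example}
Take the data \eqref{example} and $\kappa(t)=(1-t)^\gamma$ with $\gamma>1/2$. For small $\e$, we have $V^\e-\bar V\asymp\e^{1/(2\gamma+1)}$. Moreover, every control with gain at least $V^\e/2$ satisfies $\E N\ge c_\gamma\,\e^{-(2\gamma-1)/(2\gamma+1)}$, for some $c_\gamma>0$.
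\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{thm-example} and Corollary \ref{cor-rates}(i). For the second we may assume $\E N<\infty$. Since $\bar V=0$ and $\psi_{ij}=1$, Lemma \ref{lem-cancel}(ii) and Proposition \ref{prop-transfer} give $V^\e/2\le J\le C\sqrt{\e(1+\E N)}$.
\end{proof}

For the cost $1-t$, the limit problem thus recommends never switching, while any strategy that earns half of the true value makes at least of order $\e^{-1/3}$ switches on average.

\section{Concluding remarks}\label{sec-conc}

Under Assumption \ref{assum}, the worst-case accuracy of the averaged problem is described by \eqref{R}, where $R_A^2/\e$ is the order of the number of switches that a problem can make worthwhile. For costs that vanish linearly at maturity, as in the trading example of \cite{CLW}, convergence holds at the rate $\e^{1/3}$, and this rate cannot be improved.

Two questions remain. First, the data in Theorem \ref{thm-lower} oscillate in time. We have not determined the worst case among time-homogeneous dynamics for small constant costs or for $\kappa(t)=\sqrt{1-t}$. Second, \cite{CLW} allows general block generators, rates that depend on the law, and terminal rewards that depend on the fast regime. Our examples give lower bounds for these larger classes too, but we have proved the matching upper bound only in the setting of Section \ref{sec-form}.

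\appendix
\section{Proof of Lemma \ref{lem-fisher}}\label{app}

Write $\ell:=\log\rho$, denote its derivatives by subscripts, and sum over repeated indices. We have $|D\ell|\le C\delta^{-1}$ and $|D^2\ell|\le C\delta^{-2}$. All derivatives of $\ell$, $\hat a$ and $\hat b$ are bounded and $\rho$ is integrable, so the integrations by parts below are legitimate.

\emph{Step 1: derivatives of the smoothed coefficients.} Let $p(y,x):=\eta_\delta(y-x)/\rho(y)$ and
\[
r(y)^2:=1+\delta^{-2}\int|x-y|^2p(y,x)\mu(dx),\qquad\text{so that}\qquad\int\rho r^2\le C\mu(\R^d).
\]
Let $\partial^n$ be a partial derivative in $y$ of order $n\in\{1,2\}$. Then $|\partial^np|\le C\delta^{-n}p$ and $\int\partial^np\,d\mu=0$. Hence
\[
\partial^n\hat u(y)=\iint\big(u(x)-u(x')\big)\,\partial^np(y,x)\,p(y,x')\,\mu(dx)\mu(dx').
\]
For a symmetric matrix $H$,
\[
H:\big(a(x)-a(x')\big)=\big(H\sigma(x)+H\sigma(x')\big):\big(\sigma(x)-\sigma(x')\big).
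\]
The Lipschitz bounds and the Cauchy--Schwarz inequality now give
\begin{equation}\label{der}
|\partial^n\hat a|+|\partial^n\hat b|\le C\delta^{1-n}r,\qquad|H:\partial^n\hat a|\le C\delta^{1-n}r\,\big(\tr H\hat aH\big)^{1/2}.
\end{equation}

\emph{Step 2: the dissipation.} Put $\Theta:=(\tr D^2\ell\,\hat a\,D^2\ell)^{1/2}$. We have $\rho\,\partial_k\varphi_\rho=-2\partial_j(\rho\ell_{jk})$. Also $G=-\dv(\rho v)$, where $v_k=\hat b_k-\frac12(\hat a_{kl}\ell_l+\partial_l\hat a_{kl})$. Therefore
\[
\int G\varphi_\rho=2\int\rho\,\ell_{jk}\partial_jv_k=2\int\rho\,\ell_{jk}\partial_j\hat b_k-\int\rho\Theta^2-\int\ell_{jk}\,\partial_l(\rho\,\partial_j\hat a_{kl}).
\]
In the last integral, integrate by parts in $l$ and then in $j$. It becomes
\[
\int\ell_{kl}\,\partial_j(\rho\,\partial_j\hat a_{kl})=\int\rho\,D^2\ell:(\ell_j\partial_j\hat a+\Delta\hat a).
\]
By \eqref{der} with $H=D^2\ell$, its absolute value is at most $C\delta^{-1}\int\rho r\Theta$. The drift term is at most $C\delta^{-2}\int\rho r$. Young's inequality yields
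\begin{equation}\label{diss}
\int\rho\Theta^2\le-2\int G\varphi_\rho+C\delta^{-2}\mu(\R^d).
\end{equation}

\emph{Step 3: bounding $G$.} Put $\Xi:=D\ell\cdot\hat aD\ell\ge0$. Expanding \eqref{G},
\[
G/\rho=\tfrac12\big(\Xi+\hat a:D^2\ell+\partial_k\partial_l\hat a_{kl}\big)+(\dv\hat a-\hat b)\cdot D\ell-\dv\hat b .
\]
Since $|\hat a:D^2\ell|\le C\Theta$, it follows from \eqref{der} that $|G|/\rho\le C(\Xi+\Theta+\delta^{-1}r)$.

It remains to estimate $\Xi$. We have $|\hat aD\ell|\le C\sqrt\Xi$. By \eqref{der} with $H=D\ell\otimes D\ell$, we also have $|D\Xi|\le C\sqrt\Xi\,(\Theta+\delta^{-1}r)$. Hence
\[
\int\rho\,\Xi^2=\int\Xi\,\hat aD\ell\cdot D\rho=-\int\rho\,\dv(\Xi\,\hat aD\ell)\le C\int\rho\,\Xi\,(\Theta+\delta^{-1}r).
\]
By the Cauchy--Schwarz inequality, $\int\rho\,\Xi^2\le C\int\rho(\Theta^2+\delta^{-2}r^2)$. Thus
\[
\int\frac{G^2}{\rho}\le C\int\rho\Theta^2+C\delta^{-2}\mu(\R^d),
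\]
and \eqref{diss} completes the proof.\qed

\end{document}
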